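# Relaxation and duality for non-convex differential inclusions of parabolic type with costs of linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the inclusion $x_t-Lx\in f(x)+B(x)U$, where $x$ is vector-valued, $L$ is a scalar elliptic operator, $f$ and $B$ are Lipschitz, $B$ is bounded and $U$ is a closed convex cone. The cost need not be convex, but it is coercive and of linear growth in the control. Its lower semicontinuous envelope is computed at every state with bounded $x_t-Lx$. Convexification in the velocity does not give this envelope in general: the multipliers must be restricted to subgradients of *convex* subsolutions of a Hamilton–Jacobi inequality. The formula always holds for quasi-solutions, and it holds for exact solutions if these subsolutions are uniformly Lipschitz. Under the latter condition we obtain, for smooth data, a necessary condition for optimality that is global in the state. For linear $f$, homogeneous control costs and convex state costs we obtain a criterion for the absence of a duality gap. We also prove that the inclusion is approximately controllable, for all Lipschitz $f$ and all constant boundary values, if and only if the fields $B(\cdot)u$, $u\in U$, leave no nonempty proper closed convex set invariant.

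**AMS Subject Classifications:** Primary: 49J45, 49K20, 35R70; Secondary: 49N15, 93B05

**Keywords** Parabolic inclusion · Relaxation · Convex subsolution · Necessary conditions · Controllability · Duality

## 1 Introduction

The optimization of differential inclusions rests largely on convexity. For parabolic inclusions with convex graph, Mahmudov [1] gave sufficient conditions for optimality and showed that they are the extremal relations of a dual problem. For non-convex inclusions he proposed a sufficient condition involving all values of the state at once. This raises three questions. How much convexity does a non-convex parabolic problem really have? Can a condition that is global in the state be necessary? When does the dual problem remain exact?

The classical answer to the first question is given by the theorems of Bogolyubov and Filippov–Ważewski: one convexifies in the velocity with the state held fixed [2,3]. For Lipschitz evolution inclusions see [4]. Parabolic problems without control bounds have been studied for additive controls, with quadratic cost [5] and with cost of linear growth [6].

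For ordinary differential equations, linear growth with state-dependent coefficients leads to impulsive controls [7], and convexity in the velocity still gives lower semicontinuity of coercive scalar integrals of first order [8]. However, an example of Fonseca, Leoni, Malý and Paroni [9] shows that an integral depending on a function, and convexly on its Laplacian, need not be lower semicontinuous. This is the closest earlier result known to us. We know of no formula for the envelope in such a situation, even for one equation.

The paper has two parts. In the first (Sects. 2 and 3) we find this formula for parabolic systems whose cost is coercive and of linear growth in the control. Let $H$ be the Hamiltonian and $h$ the recession function of the cost. The relaxed integrand is

$$
\sup_{\phi}\ \sup_{p\in\partial\phi(x)}\{\langle p,x_t-Lx\rangle-H(t,\tau,x,p)\},
$$

where $\phi$ runs over the convex Lipschitz functions on $\mathbb R^n$ satisfying $\langle\nabla\phi(y),B(y)u\rangle\le h(y,u)$ for all $u\in U$ and almost all $y$ (Theorem 3.2). Thus its value at one state depends on the data at all other states. The formula holds if the inclusion is satisfied up to an error tending to zero in $L^1$. It holds for exact solutions under a condition (C), which is automatic for integrals of the form $\iint F(t,\tau,x,x_t-Lx)$. For these integrals we get a necessary and sufficient condition for lower semicontinuity.

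In the second part (Sects. 4 and 5) we answer the other two questions under (C). For smooth data, the adjoint state of an optimal solution must be at each point a subgradient of one of the functions $\phi$. For linear $f$ and homogeneous control costs, the dual problem is exact for all convex state costs if and only if linear functions $\phi$ suffice. This is always so when $B$ and $h$ are periodic in the state.

We also obtain a parabolic counterpart of the Chow–Rashevskii theorem. The convex invariant regions of Weinberger [10] and Chueh, Conley and Smoller [11] are the only obstruction to approximate controllability for all Lipschitz drifts and constant boundary values. Earlier results for a single heat equation with multiplicative control are in [12,13].

Two known ideas enter the proofs. Short, large controls are used as in the saturation method [14]. Convex sets generated by alternating motion and mixing occur in the theory of chemical reactors [15].

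Throughout, all components have the same diffusion. We do not compute the envelope at general states for which $x_t-Lx$ is a measure, although the cost of a single jump is found in Theorem 3.1. Section 5 ends with two examples that can be computed explicitly.

## 2 Necessary facts and problem statement

Let $G\subset\mathbb R^N$, $N\ge1$, be a bounded smooth domain, $D=(0,T)\times G$ and $z=(t,\tau)$. The operator $L=\sum_{i,j}\partial_i(d_{ij}(\tau)\partial_j)$ has a smooth, symmetric, positive definite coefficient matrix on $\overline G$ and acts componentwise on $\mathbb R^n$-valued functions. Put $P=\partial_t-L$ and $P^*=-\partial_t-L$, and fix $1\le q<\infty$. We study the problem

$$
I(x,u)=\iint_D F(z,x(z),u(z))\,dz\to\inf, \tag{1}
$$

$$
Px=f(x)+B(x)u,\qquad u(z)\in U, \tag{2}
$$

$$
x(0,\cdot)=\alpha,\qquad x=0\ \text{ on }(0,T)\times\partial G, \tag{3}
$$

where $\alpha\in C^2(\overline G)$ vanishes on $\partial G$. The following assumptions are in force throughout.

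**(A1)** The map $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, the $n\times r$ matrix function $B$ is bounded and Lipschitz, and $U\subset\mathbb R^r$ is a closed convex cone.

**(A2)** The function $F$ is continuous on $\overline D\times\mathbb R^n\times U$. There is a continuous function $h(y,u)$, positively homogeneous of degree one in $u$, such that for some $c>0$ and every $\varepsilon>0$

$$
c|u|\le h(y,u)\le |u|/c,\qquad |F(z,y,u)-h(y,u)|\le\varepsilon|u|+C_\varepsilon(1+|y|^q). \tag{4}
$$

Neither $F$ nor $h$ is assumed convex. A *control* is a bounded measurable function with values in $U$; no common bound is imposed.

We use standard parabolic theory [16]. The Dirichlet semigroup $S(t)$ of $L$ is strongly continuous on $L^q(G)$, compact for $t>0$, and contractive on every $L^s(G)$, $1\le s\le\infty$. Let $X$ be the set of solutions of $Px=v$ and (3) with $v\in L^\infty(D)$. They are continuous on $\overline D$ and lie in $W^{1,2}_s(D)$ for all $s<\infty$. Weak* convergence of a sequence of right sides implies uniform convergence of the solutions.

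For a fixed control, (2) has a unique mild solution for each initial value in $L^q(G)$, and it depends Lipschitz continuously on that value in $C([0,T];L^q(G))$. The integrals of $F$, $h$ and $|x|^q$ along the solution therefore depend continuously on the initial value.

A state $x\in X$ and a control $u$ form an *admissible pair* if (2) holds. For $x\in L^q(D)$ define

$$
\overline I(x)=\inf\Big\{\liminf_k I(x_k,u_k):\ (x_k,u_k)\text{ admissible},\ x_k\to x\text{ in }L^q(D)\Big\}.
$$

This functional is lower semicontinuous. Define $\widetilde I$ in the same way using *quasi-solutions*, that is, sequences of states $x_k\in X$ and controls $u_k$ with

$$
\|Px_k-f(x_k)-B(x_k)u_k\|_{L^1(D)}\to0 .
$$

For a finite convex function $\psi$, the directional derivative $\psi'(y;v)$ is upper semicontinuous in $(y,v)$ [17]. If $\psi$ is also Lipschitz, then $\psi'(y+sv;v)$ increases, as $s\to\infty$, to

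$$
\psi^\infty(v)=\sup\{\langle p,v\rangle:p\in\partial\psi(\mathbb R^n)\}.
$$

Write $Q_\psi(x)=\sum_{i,j} d_{ij}\langle\psi''(x)\partial_ix,\partial_jx\rangle$. Let $\psi$ be convex and Lipschitz. Let $0\le\chi\le1$ be continuous and compactly supported in an open set where $\psi$ is smooth; $\chi=0$ is allowed. Then, for $x\in X$, the Kato inequality

$$
P\psi(x)+\chi(x)Q_\psi(x)\le\psi'(x;Px) \tag{5}
$$

holds in distributions. To see this, apply the chain rule to a mollification $\psi_\delta$, discard $(1-\chi)Q_{\psi_\delta}\ge0$, and use $\limsup_{\delta\to0}\langle\nabla\psi_\delta(y),v\rangle\le\psi'(y;v)$.

For $u\in U$ let $\gamma_u$ be the time-one map of $\dot y=B(y)u$, and put

$$
\kappa_u(y)=\int_0^1h(\gamma_{su}(y),u)\,ds .
$$

A *subsolution* is a proper lower semicontinuous **convex** function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that

$$
\phi(\gamma_u(y))\le\phi(y)+\kappa_u(y),\qquad y\in\mathbb R^n,\ u\in U. \tag{6}
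$$

For finite $\phi$, differentiation and integration along the flow show that (6) is equivalent to

$$
\phi'(y;B(y)u)\le h(y,u),\qquad y\in\mathbb R^n,\ u\in U. \tag{7}
$$

Let $\Phi$ be the set of finite, globally Lipschitz subsolutions. Define

$$
K(y)=\bigcup_{\phi\in\Phi}\partial\phi(y),\qquad H(z,y,p)=\sup_{u\in U}\{\langle p,f(y)+B(y)u\rangle-F(z,y,u)\},
$$

$$
F^\#(z,y,v)=\sup_{p\in K(y)}\{\langle p,v\rangle-H(z,y,p)\},\qquad I^\#(x)=\iint_DF^\#(z,x,Px)\,dz. \tag{8}
$$

Note that $0\in K(y)$ and that $H(z,y,0)$ is locally bounded. Ordinary convexification is (8) with $\mathbb R^n$ in place of $K(y)$. For exact solutions we use the following condition.

**(C)** There is $M$ such that every subsolution is finite and $M$-Lipschitz.

By (4) and (6), it holds if $B$ is the identity and $U=\mathbb R^n$. Section 5 shows that it can also hold for $r=1$ and any $n$.

**Lemma 2.1** *Let $p\in K(y_0)$ and $0<\theta<\theta'<1$. There is a convex Lipschitz function $\psi$, smooth near $y_0$, such that $\nabla\psi(y_0)=\theta p$ and $\psi'(y;B(y)u)\le\theta'h(y,u)$ for all $y\in\mathbb R^n$, $u\in U$.*

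*Proof* Let $p\in\partial\phi(y_0)$ with $\phi\in\Phi$. Choose $\lambda>0$ so that $\lambda|B(y)u|\le(\theta'-\theta)h(y,u)$. Then

$$
\psi_2(y)=\theta\phi(y)+\lambda\big(|y-y_0|-\tfrac12\big)
$$

satisfies the required inequality.

For every $\delta>0$, the vector $p$ lies in the closed convex hull of the essential values of $\nabla\phi$ on $\{|y-y_0|<\delta\}$. Hence there is a smooth probability density $\zeta$, supported in $\{|y|<\delta\}$, for which $e=p-\nabla(\phi*\zeta)(y_0)$ satisfies $|e|<\delta$. Set

$$
\psi_1(y)=\theta\big((\phi*\zeta)(y)+\langle e,y-y_0\rangle\big).
$$

As $\delta\to0$ we have, uniformly for $|y-y_0|\le1$,

$$
\psi_1\to\theta\phi,\qquad \langle\nabla\psi_1(y),B(y)u\rangle\le\theta h(y,u)+o(1)|u| .
$$

Fix $\delta$ so that $|\psi_1-\theta\phi|<\lambda/4$ and the last bound is at most $\theta'h$ on this ball. Put $\psi=\max(\psi_1,\psi_2)$ on the ball and $\psi=\psi_2$ outside it. Then $\psi=\psi_1$ for $|y-y_0|\le1/4$ and $\psi=\psi_2$ for $|y-y_0|\ge3/4$. Thus $\psi$ is locally convex, hence convex, and has the stated properties. ∎

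We next describe the largest subsolutions. A *program* is a pair $(\Theta,\kappa)$, consisting of a map $\Theta:\mathbb R^n\to\mathbb R^n$ and a cost $\kappa:\mathbb R^n\to[0,\infty)$, obtained from the trivial pair $(\mathrm{id},0)$ by finitely many operations of two kinds:

- *mixing*, which forms a convex combination of two pairs;
- *pushing* by $u\in U$, which replaces $(\Theta,\kappa)$ by $(\gamma_u\circ\Theta,\ \kappa+\kappa_u\circ\Theta)$.

The functions $\Theta-\mathrm{id}$ and $\kappa$ are bounded and continuous. For fixed $y$, the closure of

$$
\{(\Theta(y),s):\ (\Theta,\kappa)\text{ a program},\ s\ge\kappa(y)\}
$$

is the epigraph of a function, which we denote by $\rho(y,\cdot)$. Clearly $\rho\ge0$ and $\rho(y,y)=0$.

**Lemma 2.2** *The function $\rho(y,\cdot)$ is a subsolution, and $\phi(y')\le\phi(y)+\rho(y,y')$ for every subsolution $\phi$.*

*Under (C), $\rho$ is $M$-Lipschitz in each variable. The set $K(y)$ is compact and convex, and its support function*

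$$
\sigma(y,w)=\inf_{s>0}\frac{\rho(y,y+sw)}s \tag{9}
$$

*is continuous in $(y,w)$. Moreover,*

$$
F^\#(z,y,v)=\inf\Big\{\sum_i\lambda_iF(z,y,u_i)+\sigma\Big(y,\ v-f(y)-B(y)\sum_i\lambda_iu_i\Big)\Big\}, \tag{10}
$$

*the infimum being taken over finite convex combinations of points $u_i\in U$. In particular, $F^\#$ is then finite and upper semicontinuous.*

*Proof* The epigraph of $\rho(y,\cdot)$ is convex because of mixing. Because of pushing, it is invariant under the continuous maps $(y',s)\mapsto(\gamma_u(y'),s+\kappa_u(y'))$. So $\rho(y,\cdot)$ is a subsolution. For any subsolution $\phi$, both operations preserve the inequality $\phi(\Theta(y))\le\phi(y)+\kappa(y)$. Lower semicontinuity of $\phi$ gives the second assertion.

Assume (C). Then $\rho(y,y')=\max_{\phi\in\Phi}\{\phi(y')-\phi(y)\}$, which gives the Lipschitz bound. It also shows that $K(y)$ is the subdifferential of $\rho(y,\cdot)$ at $y$. This proves (9), and hence $\sigma$ is upper semicontinuous. The functions $\psi$ of Lemma 2.1 belong to $\Phi$, so $\sigma(y,w)\ge\langle\nabla\psi(y),w\rangle$ near $y_0$. Therefore $\sigma$ is also lower semicontinuous.

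The right side of (10) is finite and convex in $v$. Its conjugate equals $H(z,y,p)$ for $p\in K(y)$ and $+\infty$ otherwise. Conjugating again gives (10). ∎

## 3 Relaxation for differential inclusions of parabolic type

We begin with the cost of an instantaneous change of state. Let $\xi,\eta\in L^q(G)$. An *$\varepsilon$-impulse from $\xi$ to $\eta$* is a control $u$ on some cylinder $(0,\delta)\times G$ whose solution $x$, with initial value $\xi$ and zero boundary values, satisfies

$$
\|x(\delta)-\eta\|_q<\varepsilon,\qquad\int_0^\delta\!\!\int_G(1+|x|^q)<\varepsilon .
$$

Let $R_\varepsilon(\xi,\eta)$ be the infimum of $\int_0^\delta\!\int_Gh(x,u)$ over all such impulses, and put $R=\sup_{\varepsilon>0}R_\varepsilon$.

**Theorem 3.1** *If $\rho$ is finite everywhere, then for all $\xi,\eta\in L^q(G)$ and $\varepsilon>0$ there is an $\varepsilon$-impulse from $\xi$ to $\eta$ that vanishes where $\xi=\eta$. If (C) holds, then*

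$$
R(\xi,\eta)=\int_G\rho(\xi(\tau),\eta(\tau))\,d\tau. \tag{11}
$$

*Proof* Clearly $R(\xi,\xi)=0$. We need three further properties.

(a) $R(\xi,\eta')\le R(\xi,\eta)+R(\eta,\eta')$. Choose the impulse from $\eta$ to $\eta'$ first. With this control fixed, its endpoint and its integrals depend continuously on the initial value. It can therefore be preceded by any sufficiently accurate impulse from $\xi$ to $\eta$.

(b) For $u\in L^\infty(G;U)$ we have $R(\xi,\gamma_u(\xi))\le\int_G\kappa_u(\xi)$. Use the control $u/\delta$ on $(0,\delta)$. In the time $s=t/\delta$ the solution satisfies

$$
x(s)=S(\delta s)\xi+\int_0^sS(\delta(s-s'))\,[B(x(s'))u+\delta f(x(s'))]\,ds'.
$$

By strong continuity of $S$ and Gronwall's inequality, it tends to $\gamma_{su}(\xi)$ in $C([0,1];L^q(G))$ as $\delta\to0$. The cost converges by homogeneity of $h$ and bounded convergence.

(c) If $\eta_k\rightharpoonup\eta$ weakly in $L^q(G)$, then $R(\xi,\eta)\le\liminf_kR(\xi,\eta_k)$. Let $\varepsilon<1$. For initial values $\eta'$ within distance one of the bounded set $\{\eta_k\}$, the solution with $u=0$ satisfies

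$$
\|x(\delta)-S(\delta)\eta'\|_q\le C\delta,\qquad\int_0^\delta\!\!\int_G(1+|x|^q)\le C\delta\qquad(\delta\le1).
$$

Fix $\delta$ with $C\delta+\|S(\delta)\eta-\eta\|_q<\varepsilon$. By compactness, $\|S(\delta)(\eta_k-\eta)\|_q<\varepsilon$ for large $k$. An $\varepsilon$-impulse to $\eta_k$ followed by a pause of length $\delta$ is then a $3\varepsilon$-impulse to $\eta$ of the same cost. This proves (c).

Now assign to each $\tau\in G$ a program $(\Theta_\tau,\kappa_\tau)$, measurably and with finitely many values. We claim that

$$
R\big(\xi,\ \tau\mapsto\Theta_\tau(\xi(\tau))\big)\le\int_G\kappa_\tau(\xi(\tau))\,d\tau. \tag{12}
$$

Let $\Pi_0$ consist of the trivial program, and let $\Pi_{j+1}$ consist of the pushes of mixtures of two elements of $\Pi_j$. These classes increase and exhaust all programs, so we may argue by induction on $j$.

An assignment in $\Pi_{j+1}$ is obtained from two assignments in $\Pi_j$, a simple weight $\lambda(\tau)\in[0,1]$ and a simple function $u(\tau)$. Choose sets $E_k\subset G$ whose characteristic functions tend weakly* to $\lambda$. Use the first assignment on $E_k$ and the second on its complement. The resulting endpoints converge weakly to the endpoint of the mixture, and their costs converge to its cost. By the induction hypothesis and (c), the mixture satisfies (12). By (a) and (b), so does its push.

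Assume (C). As $(\Theta,\kappa)$ runs over all programs, the open sets

$$
\{(y,y'):\ |\Theta(y)-y'|<\varepsilon,\ \ \kappa(y)<\rho(y,y')+\varepsilon\}
$$

cover $\mathbb R^{2n}$. Take a countable subcover. Assign to $\tau$ the program of the first set containing $(\xi(\tau),\eta(\tau))$ if its index is at most $m$, and the trivial program otherwise. For large $m$, the endpoint is within $2\varepsilon|G|^{1/q}$ of $\eta$ and the cost is at most $\int_G\rho(\xi,\eta)+\varepsilon|G|$. Letting $\varepsilon\to0$ in (12) and using (c), we get "$\le$" in (11).

If $\rho$ is only finite, omit the condition on $\kappa$ from the covering, and use the trivial program where $\xi=\eta$. The proof of (12) is unchanged when all controls are required to vanish on that set. This gives the first assertion.

For the opposite inequality in (11), let $\phi\in\Phi$ and $0\le\zeta\in C_c^\infty(G)$. By (5) and (7), along any impulse

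$$
\int_G\zeta\,[\phi(x(\delta))-\phi(\xi)]\le\int_0^\delta\!\!\int_G\zeta\,h(x,u)+C_{\zeta,\phi}\int_0^\delta\!\!\int_G(1+|x|).
$$

This holds first for $\xi\in C_c^\infty(G)$, and then for all $\xi$ by continuous dependence. Hence

$$
R(\xi,\eta)\ge\sum_j\int_G\zeta_j\,[\phi_j(\eta)-\phi_j(\xi)]
$$

for finite families with $\sum_j\zeta_j\le1$. By approximation, the $\zeta_j$ may be the characteristic functions of a measurable partition. Take $\phi_j=\rho(y_j,\cdot)$ and let $\sum_jy_j\zeta_j\to\xi$ in $L^1(G)$. Since $\rho$ is Lipschitz, (11) follows. ∎

The next theorem is our main result.

**Theorem 3.2** *Under (A1) and (A2),*

$$
\widetilde I(x)=I^\#(x)\qquad\text{for all }x\in X .
$$

*If (C) also holds, then $\overline I(x)=I^\#(x)$ for all $x\in X$, and the value of problem (1)–(3) is $\inf_XI^\#$.*

*Proof* We assume (C) in Steps 1–3 and remove it in Step 4.

*Step 1: $\overline I\ge I^\#$.* Let $(x_k,u_k)$ be admissible, let $x_k\to x\in X$ in $L^q(D)$ and almost everywhere, and let $I(x_k,u_k)$ have a finite limit. By (4), the functions $u_k$, $Px_k$ and $F_k=F(z,x_k,u_k)$ are bounded in $L^1(D)$. Along a subsequence, $F_k\,dz$ converges weakly* to a measure $\mu$ on $\overline D$. Since $\mu\ge-C(1+|x|^q)\,dz$, its singular part is nonnegative. It suffices to show that the density $\mu_0$ of its absolutely continuous part satisfies $\mu_0\ge F^\#(z,x,Px)$ almost everywhere.

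Put $\varrho(y)=\sqrt{1+|y|^2}$. Multiplying $Px_k$ by $\nabla\varrho(x_k)$ and integrating gives

$$
\iint_DQ_\varrho(x_k)\le\int_G\varrho(\alpha)+\|Px_k\|_{L^1}\le C .
$$

The matrix $\varrho''$ is positive definite. Hence $\nabla Z(x_k)$ is bounded in $L^2(D)$ for every smooth compactly supported $Z:\mathbb R^n\to\mathbb R^n$, and it converges weakly to $\nabla Z(x)$.

Let $z_0\in D$ be a Lebesgue point of both $\mu_0$ and $Px$. Put $y_0=x(z_0)$, let $p\in K(y_0)$, and take $\psi$ from Lemma 2.1. Choose $\chi$ as in (5), equal to one near $y_0$, and define

$$
H_\psi(z,y)=\sup_{u\in U}\{\psi'(y;f(y)+B(y)u)-F(z,y,u)\}.
$$

Because $\theta'<1$, the expression in braces is at most $-c'|u|+C(1+|y|^q)$ with $c'>0$. So the supremum is locally taken over a compact set. Thus $H_\psi$ is upper semicontinuous and $H_\psi\le C(1+|y|^q)$. By (5),

$$
P\psi(x_k)+\chi(x_k)Q_\psi(x_k)\le F_k+H_\psi(z,x_k). \tag{13}
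$$

We pass to the limit against nonnegative test functions. The first term converges because $\psi$ is Lipschitz. For the last term we use Fatou's lemma and the convergence of $|x_k|^q$ in $L^1$.

For the second term, take $Z$ equal to the identity on a ball containing $\operatorname{supp}\chi$ and $x(\overline D)$. Then $\chi(x_k)Q_\psi(x_k)=|A_k\nabla Z(x_k)|^2$, where

$$
A_k=\big((\chi\psi'')(x_k)\otimes(d_{ij})\big)^{1/2}
$$

is bounded and converges almost everywhere. Hence $A_k\nabla Z(x_k)$ converges weakly in $L^2$ to the corresponding expression for $x$, and this term is lower semicontinuous. We obtain

$$
P\psi(x)+\chi(x)Q_\psi(x)\le\mu+H_\psi(z,x).
$$

Since $x$ is continuous, the left side equals $\langle\nabla\psi(x),Px\rangle$ near $z_0$. Take absolutely continuous parts and average over balls shrinking to $z_0$. This gives

$$
\mu_0(z_0)\ge\theta\langle p,Px(z_0)\rangle-H(z_0,y_0,\theta p).
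$$

By convexity, $H(z_0,y_0,\theta p)\le\theta H(z_0,y_0,p)+(1-\theta)H(z_0,y_0,0)$. Letting $\theta\to1$ and taking the supremum over $p$ completes this step.

*Step 2.* We show that for every $x\in X$ and every control $u$,

$$
\overline I(x)\le I(x,u)+\iint_D\sigma(x,w)\,dz,\qquad w=Px-f(x)-B(x)u. \tag{14}
$$

Let $\nu=T/m$ and $t_j=j\nu$. On $[t_j,t_{j+1})$ let $y_m$ solve (2) with control $u$ and initial value $x(t_j)$. Put $\xi_j=y_m(t_j-)$. Gronwall's inequality gives $\|y_m-x\|_\infty\le C\nu$ and, uniformly,

$$
x(t_{j+1})-\xi_{j+1}=\int_{t_j}^{t_{j+1}}S(t_{j+1}-t)w(t)\,dt+O(\nu^2).
$$

On $[t_j,t_{j+1})$ put $\bar y_m=\xi_{j+1}$ and $w_m=(x(t_{j+1})-\xi_{j+1})/\nu$. Then $\bar y_m\to x$ uniformly. Also $w_m\to w$ in $L^1(D)$, because the averaging operators in the last display are contractions of $L^1(D)$ and converge to the identity on $C([0,T];L^1(G))$.

For $\nu\le s$, convexity of $\rho(y,\cdot)$ gives

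$$
\sum_{j=1}^m\int_G\rho(\xi_j,x(t_j))=\iint_D\frac{\rho(\bar y_m,\bar y_m+\nu w_m)}\nu\le\iint_D\frac{\rho(\bar y_m,\bar y_m+sw_m)}s .
$$

Let $m\to\infty$ and then $s\to0$. By (9) and (11),

$$
\limsup_{m\to\infty}\sum_jR(\xi_j,x(t_j))\le\iint_D\sigma(x,w).
$$

Since $\overline I$ is lower semicontinuous, (14) will follow from

$$
\overline I(y_m)\le I(y_m,u)+\sum_{j=1}^{m-1}R(\xi_j,x(t_j)). \tag{15}
$$

We prove (15) by working backwards in $j$. Suppose we have a control on $(t_j,T)$ whose solution from $x(t_j)$ approximates $y_m$ in $L^q$, and whose cost is bounded by the corresponding part of (15), both to a prescribed accuracy. For $j=m-1$ the control $u$ will do.

Keep this control fixed. If it is used only on $(t_j+\delta,T)$, with $\delta$ small and an initial value close to $x(t_j)$, the solution and the cost change arbitrarily little. We may therefore insert on $(t_j,t_j+\delta)$ an almost optimal $\varepsilon$-impulse from $\xi_j$ to $x(t_j)$. As $\varepsilon\to0$, the $L^q$ norm of the state over this interval tends to zero, and by (4) the integral of $F$ over it is at most $R(\xi_j,x(t_j))+o(1)$. Preceding the impulse by $u$ on $(t_{j-1},t_j)$ gives the required control for $j-1$. At $j=0$ we obtain admissible pairs that prove (15).

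*Step 3: $\overline I\le I^\#$.* Formula (10) expresses $F^\#$ as an infimum of continuous functions, and hence of countably many of them. Given $x\in X$ and $\varepsilon>0$, we can therefore choose a convex combination $(\lambda_i,u_i)$, constant on each set of a finite measurable partition of $D$, such that

$$
\iint_D\Big[\sum_i\lambda_iF(z,x,u_i)+\sigma\big(x,Px-f(x)-B(x)\bar u\big)\Big]\le I^\#(x)+\varepsilon,\qquad\bar u=\sum_i\lambda_iu_i .
$$

Let $u^k$ take the values $u_i$ on sets whose characteristic functions tend weakly* to $\lambda_i$. Define $x_k\in X$ by $Px_k=Px+B(x)(u^k-\bar u)$. Then, uniformly,

$$
x_k\to x,\qquad Px_k-f(x_k)-B(x_k)u^k\to Px-f(x)-B(x)\bar u .
$$

Applying (14) to $(x_k,u^k)$ and passing to the limit gives $\overline I(x)\le I^\#(x)+\varepsilon$.

Thus $\overline I=I^\#$ on $X$. The assertion about values follows, since $I^\#(x)\le I(x,u)$ for admissible pairs.

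*Step 4: the general case.* For $k\ge1$ consider the system

$$
Px=f(x)+B(x)u+e,\qquad(u,e)\in U\times\mathbb R^n,
$$

with integrand $F+k|e|$. It satisfies (A1) and (A2). By (6) and (7), its subsolutions are exactly the $k$-Lipschitz elements of $\Phi$, so it satisfies (C). Its Hamiltonian equals $H$ for $|p|\le k$. Hence its relaxed integrands increase to $F^\#$, and its relaxed costs $I_k^\#(x)$ increase to $I^\#(x)$.

Every sequence of quasi-solutions is admissible for this system, with $\|e\|_{L^1}\to0$. Thus $\widetilde I\ge I^\#_k$ for all $k$, and so $\widetilde I\ge I^\#$.

Conversely, let $I^\#(x)<\infty$. Step 3 gives admissible triples $(x_k,u_k,e_k)$ with

$$
\|x_k-x\|_{L^q(D)}\le1/k,\qquad I(x_k,u_k)+k\|e_k\|_{L^1}\le I^\#(x)+1/k .
$$

By (4), the numbers $I(x_k,u_k)$ are bounded below. Therefore $e_k\to0$ in $L^1$, and $\widetilde I(x)\le I^\#(x)$. ∎

*Remark 3.1* Cutting off and mollifying a control preserves the constraint $u\in U$, and the states and costs converge. By interior regularity, $\overline I$ is therefore unchanged if only classical solutions are admitted, as in [1].

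**Theorem 3.3** *Let $f=0$, $U=\mathbb R^n$, and let $B$ be the identity. The integral $\iint_DF(z,x,Px)\,dz$ is lower semicontinuous on $X$ in the $L^q$ topology if and only if $F$ is convex in its last variable and*

$$
h(y,v)=\sup_{\phi\in\Phi}\phi'(y;v)\qquad\text{for all }y,v. \tag{16}
$$

*If $h(y,-v)=h(y,v)$ for all $y,v$, the integral is lower semicontinuous if and only if $F$ is convex in its last variable and $h$ does not depend on $y$.*

*Proof* Condition (C) holds, $F^\#\le F$, and $F^\#$ is upper semicontinuous. For a smooth perturbation of a state, the values of $x$ and $Px$ at an interior point can be prescribed arbitrarily. By Theorem 3.2, lower semicontinuity is therefore equivalent to $F^\#=F$.

The right side of (16) is $\sigma(y,v)$, and $\sigma\le h$ by (7). If $F^\#=F$, then $F$ is convex in $v$, and (10) gives $F(z,y,v)\le F(z,y,0)+\sigma(y,v)$. Hence $h\le\sigma$. Conversely, if $F$ is convex in $v$ with recession function $h=\sigma$, then $F(z,y,u+w)\le F(z,y,u)+\sigma(y,w)$, and (10) gives $F^\#=F$.

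If $h$ is convex and independent of $y$, the subsolution $h(\cdot-y)$ gives (16). Finally, suppose that (16) holds and $h$ is even in $v$. The function $s\mapsto h(y+sv,v)$ is nondecreasing and tends to $\sup_{\phi\in\Phi}\phi^\infty(v)$. Replacing $v$ by $-v$ shows that it is also nonincreasing. So $h(y,v)=\sup_{\phi\in\Phi}\phi^\infty(v)$ for every $y$. ∎

The last step is akin to Witzgall's result that convex metrics come from norms [18].

## 4 Conditions for optimality and controllability

**Theorem 4.1** *Assume (C). Let $f$ and $B$ be continuously differentiable, and let $F_y$ exist and be continuous. Suppose that $(\tilde x,\tilde u)$ minimizes $I$ among the admissible pairs whose states lie in an $L^q(D)$-neighbourhood of $\tilde x$. Let $x^*$ solve*

$$
P^*x^*=\mathcal A^*x^*-F_y(z,\tilde x,\tilde u),\qquad\mathcal A=\partial_y\big(f(y)+B(y)\tilde u\big)\big|_{y=\tilde x},
$$

*with zero terminal and lateral values. Then*

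$$
x^*(z)\in K(\tilde x(z))\qquad\text{for all }z\in D. \tag{17}
$$

*Proof* For $w\in L^\infty(D)$ and small $s>0$, let $x_s\in X$ solve $Px_s=f(x_s)+B(x_s)\tilde u+sw$. Then $x_s=\tilde x+s\dot x+o(s)$ uniformly, where $P\dot x=\mathcal A\dot x+w$ with zero data. By local optimality and (14),

$$
I(\tilde x,\tilde u)\le\overline I(x_s)\le I(x_s,\tilde u)+s\iint_D\sigma(x_s,w).
$$

Divide the increment by $s$, let $s\to0$, and use $\iint\langle F_y,\dot x\rangle=-\iint\langle x^*,w\rangle$. This gives $\iint\langle x^*,w\rangle\le\iint\sigma(\tilde x,w)$. Since $w$ is arbitrary and $x^*$, $\tilde x$, $\sigma$ are continuous, (17) follows. ∎

Finiteness of the Hamiltonian in the maximum principle gives $\langle x^*,B(\tilde x)u\rangle\le h(\tilde x,u)$, an inequality at the current state only. Condition (17) requires a convex function on all of $\mathbb R^n$. Example 5.1 shows that it does not follow from the maximum principle.

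Call a set *invariant* if every $\gamma_u$, $u\in U$, maps it into itself. Consider the following condition, which involves no cost.

**(C₀)** The only nonempty closed convex invariant set is $\mathbb R^n$.

The indicator function of such a set is a subsolution, so (C) implies (C₀). In the other direction, the closure of the domain of a subsolution is convex and invariant, and a dense convex subset of $\mathbb R^n$ is the whole space. Thus (C₀) says exactly that every subsolution is finite.

**Theorem 4.2** *Let $B$ and $U$ satisfy (A1). The following statements are equivalent:*

*(a) Condition (C₀) holds.*

*(b) For every Lipschitz $f$, every constant boundary value $\beta\in\mathbb R^n$, every initial value in $L^q(G)$ and every $T>0$, the final states $x(T)$ of (2) are dense in $L^q(G)$.*

*If (a) holds and the controls are required to vanish outside an open set $\omega\subset G$, the final states have the same closure as those of $Px=f(x)+w$, where $w$ is any bounded $\mathbb R^n$-valued function vanishing outside $\omega$.*

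*Proof* Assume (a), and take $F=h=|u|$. A translation reduces the boundary value to zero. The function $\rho$ is finite, so the first part of Theorem 3.1 applies. Given a target $\eta$, use $u=0$ up to the time $T-\delta$, then an $\varepsilon$-impulse to $\eta$, and then $u=0$ again. Taking first $\delta$ and then $\varepsilon$ small proves (b).

For the assertion about $\omega$, one inclusion follows by putting $w=B(x)u$. Conversely, given $w$, let $t_j=jT/m$. Add $\int_{t_j}^{t_{j+1}}w\,dt$ to the state at each time $t_j$, $0\le j<m$, and let the state evolve freely in between. In the integral equation for this trajectory, the source term is

$$
\sum_{t_j\le t,\ j<m}S(t-t_j)\int_{t_j}^{t_{j+1}}w(s)\,ds .
$$

It converges in $L^q(G)$, for each $t$ and boundedly, to $\int_0^tS(t-s)w(s)\,ds$. By Gronwall's inequality, the final states converge to that of $Px=f(x)+w$. Each jump vanishes outside $\omega$. By Theorem 3.1 the jumps can be replaced by impulses vanishing outside $\omega$, working backwards as in the proof of (15).

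Finally, let $E\ne\mathbb R^n$ be nonempty, closed, convex and invariant. Take $f=0$, $\beta\in E$ and $x(0)\equiv\beta$. Let $\psi=\operatorname{dist}(\cdot,E)$, and let $l$ be a Lipschitz constant of $B$. Then $\psi(\gamma_{su}(y))\le e^{ls|u|}\psi(y)$, so $\psi'(y;B(y)u)\le l|u|\psi(y)$. By (5),

$$
P\psi(x)\le l\|u\|_\infty\psi(x).
$$

The maximum principle gives $\psi(x)=0$; this is the invariance principle of [10]. All final states take values in $E$, so (b) fails. ∎

## 5 Duality in non-convex differential inclusions of parabolic type

Let $f(y)=Ay$ and $F=g(z,y)+h(y,u)$. We call $g$ a *convex state cost* if it is continuous, convex in $y$, and satisfies $0\le g\le C(1+|y|^q)$. The problem is still non-convex, because $B$ and $h$ depend on the state.

Let $X^*$ consist of the functions $x^*$ with $P^*x^*\in L^{q'}(D)$ and zero terminal and lateral values, where $1/q+1/q'=1$. As in [1], we attach the multiplier $x^*$ to the equation and minimize pointwise:

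$$
I_*(x^*)=\iint_D\inf_{y\in\mathbb R^n,\,u\in U}\big\{F(z,y,u)-\langle x^*,Ay+B(y)u\rangle+\langle P^*x^*,y\rangle\big\}\,dz-\int_G\langle x^*(0),\alpha\rangle\,d\tau .
$$

Integration by parts gives $I_*(x^*)\le I(x,u)$ for admissible pairs. Introduce the set of gradients of linear subsolutions,

$$
K_0=\{p:\ \langle p,B(y)u\rangle\le h(y,u)\ \text{ for all }y\in\mathbb R^n,\ u\in U\},
$$

and its support function $\sigma_0$. Then $K_0\subset K(y)$ for all $y$. The integrand in $I_*$ equals $-g^*(z,A^*x^*-P^*x^*)$ where $x^*\in K_0$, and $-\infty$ elsewhere.

**Theorem 5.1** *Assume (C), and fix $A$ and $\alpha$. The equality $\inf I=\sup_{X^*}I_*$ holds for every convex state cost if and only if $K(y)=K_0$ for all $y$.*

*In that case the supremum is attained. An admissible pair $(\tilde x,\tilde u)$ is then optimal if and only if some $x^*\in X^*$ satisfies, almost everywhere,*

$$
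A^*x^*-P^*x^*\in\partial g(z,\tilde x),\qquad x^*\in K_0,\qquad\langle x^*,B(\tilde x)\tilde u\rangle=h(\tilde x,\tilde u). \tag{18}
$$

*Proof* For $p\in K(y)$ we have $H(z,y,p)=\langle p,Ay\rangle-g(z,y)$. Hence

$$
F^\#(z,y,v)=g(z,y)+\sigma(y,v-Ay).
$$

Suppose that $K(y)\equiv K_0$. Write the solution of $Px=Ax+w$ and (3) as $x^0+\mathcal Sw$, with $\mathcal S$ linear and bounded on $L^q(D)$. The convex functionals

$$
\mathcal G(x)=\iint_D g(z,x),\qquad\mathcal N(w)=\iint_D\sigma_0(w)
$$

are nonnegative, finite and continuous on $L^q(D)$. Theorem 3.2, the density of $L^\infty$, and Fenchel's theorem for continuous convex functionals [3, Ch. III] give

$$
\inf I=\inf_{w\in L^q}\{\mathcal G(x^0+\mathcal Sw)+\mathcal N(w)\}=\max_{\zeta\in L^{q'}}\{\langle\zeta,x^0\rangle-\mathcal G^*(\zeta)-\mathcal N^*(-\mathcal S^*\zeta)\}.
$$

Put $x^*=-\mathcal S^*\zeta$. Then $\zeta=A^*x^*-P^*x^*$ and $\langle\zeta,x^0\rangle=-\int_G\langle x^*(0),\alpha\rangle$. Conjugates of these integral functionals are computed pointwise [3], so the last expression in braces is $I_*(x^*)$. Finally, $I(\tilde x,\tilde u)=I_*(x^*)$ holds exactly when $(\tilde x,\tilde u)$ attains the pointwise infimum in $I_*$. This is (18).

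Conversely, suppose that there is never a gap. Fix $\bar x\in X$, and put $\bar w=P\bar x-A\bar x$ and $g_k(z,y)=k|y-\bar x(z)|^q$. Using $y=\bar x$ in the definition of $g_k^*$ shows that the dual value for $g_k$ is at most $\iint\sigma_0(\bar w)$. Hence there are admissible pairs with

$$
k\|x_k-\bar x\|_{L^q(D)}^q+\iint_Dh(x_k,u_k)\le\iint_D\sigma_0(\bar w)+\frac1k .
$$

Theorem 3.2 with $F=h$ gives $\iint\sigma(\bar x,\bar w)\le\iint\sigma_0(\bar w)$. The functions $\sigma\ge\sigma_0$ are continuous, and $\bar x$ can be chosen smooth near an interior point with $(\bar x,\bar w)$ prescribed there. Therefore $\sigma=\sigma_0$. ∎

**Theorem 5.2** *Let $B$ and $h$ be periodic in $y$ with respect to a lattice of rank $n$. Then $K(y)=K_0$ for all $y$, and (C₀) implies (C). Consequently, under (C₀) there is no duality gap for any matrix $A$ and any convex state cost, and the conditions (18) are necessary and sufficient for optimality.*

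*Proof* Let $\phi\in\Phi$, $y\in\mathbb R^n$, $u\in U$ and $v=B(y)u$. Choose $s_j\to\infty$ such that $s_jv\to0$ modulo the lattice. By (7) and periodicity,

$$
\phi'(y+s_jv;v)\le h(y+s_jv,u)+\operatorname{Lip}(\phi)\,|B(y+s_jv)u-v|\longrightarrow h(y,u).
$$

Thus $\phi^\infty(B(y)u)\le h(y,u)$, and every subgradient of $\phi$ belongs to $K_0$.

Under (C₀), $\rho$ is finite. It satisfies the triangle inequality by Lemma 2.2, and it is unchanged by a common lattice translation of its arguments. Hence $\rho(0,\cdot)$ grows at most linearly on the lattice. By convexity, $\rho(0,y)\le M(1+|y|)$ for all $y$ and some $M$. Every subsolution is finite and at most $\phi(0)+\rho(0,\cdot)$. Being convex, it is $M$-Lipschitz. Theorem 5.1 now applies. ∎

*Remark 5.1* The assertion of Theorem 3.2 about exact solutions does need a hypothesis. Take $n=1$, $U=\mathbb R$, $B(y)=\sin y$, $f=0$, $\alpha=0$ and $F=|u|$. The only admissible state is zero. Yet $K(y)=[-1,1]$, so $\widetilde I(x)=\iint_D|Px|$ is finite on all of $X$.

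We finish with two examples.

*Example 5.1* Let $n=1$, $Px=u\in\mathbb R$ and $F=g(z,y)+b(y)|u|$, where $b\in C^1(\mathbb R)$ lies between two positive constants. A convex $\phi$ is a subsolution exactly when $|\phi'|\le b$ almost everywhere. Monotonicity of $\phi'$, together with functions having a single corner at $y$, gives

$$
K(y)=\Big[-\inf_{y'\le y}b(y'),\ \inf_{y'\ge y}b(y')\Big].
$$

Therefore

$$
F^\#(z,y,v)=g(z,y)+v^+\inf_{y'\ge y}b(y')+v^-\inf_{y'\le y}b(y').
$$

Heat is thus supplied at the lowest price available at any higher temperature, and removed at the lowest price available at any lower temperature.

Take $\alpha=0$ and $g=-\zeta(z)y$, with $\zeta$ continuous on $\overline D$. The adjoint state of the zero pair solves $P^*x^*=\zeta$, and

$$
I(x,u)=\iint_D\big(b(x)|u|-x^*u\big).
$$

If $\max|x^*|<b(0)$, the zero pair satisfies the maximum principle and is a local minimizer in the uniform norm. If in addition $\max x^*>\inf_{y\ge0}b(y)$, then by Theorem 4.1 it is not a local minimizer in $L^q$ for any finite $q$.

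*Example 5.2* Consider $n\ge2$ equations with one scalar control:

$$
Px=f(x)+u\,\big(1,\cos x_1,\dots,\cos(n-1)x_1\big)^{\mathsf T},\qquad U=\mathbb R,\quad h=|u| .
$$

Every orbit of the control field is unbounded in both directions and stays at bounded distance from a line parallel to the first axis. A nonempty closed convex invariant set therefore has the form $\mathbb R\times E'$. Following the orbits from $x_1=0$ shows that $E'$ is invariant under the translations

$$
\pm\Big(\sin s,\ \frac{\sin2s}2,\ \dots,\ \frac{\sin(n-1)s}{n-1}\Big),\qquad s\in\mathbb R .
$$

These vectors span $\mathbb R^{n-1}$, so (C₀) holds. By Theorem 4.2, the system is approximately controllable in any time for every Lipschitz $f$. Without diffusion and drift, each state would be confined to a single curve.

For $f(x)=Ax$ and a convex state cost, Theorems 3.2 and 5.2 show that this non-convex problem relaxes to the convex problem

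$$
\iint_D\big[g(z,x)+\sigma_0(Px-Ax)\big]\,dz\to\inf,\qquad x\in X,
$$

where $\sigma_0$ is the norm dual to

$$
p\mapsto\max_{s\in\mathbb R}\Big|\sum_{j=1}^{n}p_j\cos(j-1)s\Big| .
$$

There is no duality gap, and the optimal admissible pairs are exactly those satisfying (18).

## References

1. Mahmudov, E.N.: Sufficient conditions for optimality for differential inclusions of parabolic type and duality. J. Glob. Optim. **41**, 31–42 (2008)
2. Aubin, J.P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
3. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
4. Frankowska, H.: A priori estimates for operational differential inclusions. J. Differ. Equ. **84**, 100–128 (1990)
5. Casas, E., Wachsmuth, D.: A note on existence of solutions to control problems of semilinear partial differential equations. arXiv:2203.12996 (2022)
6. Casas, E., Clason, C., Kunisch, K.: Parabolic control problems in measure spaces with sparse solutions. SIAM J. Control Optim. **51**, 28–63 (2013)
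7. Bressan, A., Rampazzo, F.: On differential systems with vector-valued impulsive controls. Boll. Un. Mat. Ital. B **2**, 641–656 (1988)
8. Serrin, J.: On the definition and properties of certain variational integrals. Trans. Am. Math. Soc. **101**, 139–167 (1961)
9. Fonseca, I., Leoni, G., Malý, J., Paroni, R.: A note on Meyers' theorem in $W^{k,1}$. Trans. Am. Math. Soc. **354**, 3723–3741 (2002)
10. Weinberger, H.F.: Invariant sets for weakly coupled parabolic and elliptic systems. Rend. Mat. **8**, 295–310 (1975)
11. Chueh, K.N., Conley, C.C., Smoller, J.A.: Positively invariant regions for systems of nonlinear diffusion equations. Indiana Univ. Math. J. **26**, 373–392 (1977)
12. Cannarsa, P., Floridia, G., Khapalov, A.Y.: Multiplicative controllability for semilinear reaction–diffusion equations with finitely many changes of sign. J. Math. Pures Appl. **108**, 425–458 (2017)
13. Duca, A., Pozzoli, E., Urbani, C.: On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. J. Math. Pures Appl. (2025)
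14. Agrachev, A.A., Sarychev, A.V.: Navier–Stokes equations: controllability by means of low modes forcing. J. Math. Fluid Mech. **7**, 108–152 (2005)
15. Feinberg, M., Hildebrandt, D.: Optimal reactor design from a geometric viewpoint. I. Universal properties of the attainable region. Chem. Eng. Sci. **52**, 1637–1665 (1997)
16. Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'tseva, N.N.: Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society, Providence (1968)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Witzgall, C.: On convex metrics. J. Res. Natl. Bur. Stand. **69B**, 175–177 (1965)
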